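\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Multicalibration from Few Labels, by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multicalibrated predictor is calibrated on every set in a given collection $\C$. H\'ebert-Johnson, Kim, Reingold and Rothblum showed that such a predictor can be learned efficiently from $O(\log|\C|/\alpha^{11/2}\gamma^{3/2})$ labeled samples, where $\alpha$ is the calibration error and each set contains at least a $\gamma$ fraction of the population. Their proof relies on differential privacy and on a transfer theorem from adaptive data analysis.

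We give a short, elementary proof. It controls the reuse of data with a potential function, an inequality in one real variable, and a union bound. The proof also improves the theorem: the number of labels drops to $\log|\C|/\alpha^4\gamma$, up to factors polylogarithmic in $1/\alpha\gamma$.
\end{abstract}

\section{Introduction}

A risk score that is accurate on average may still be wrong about a particular community. Multicalibration, introduced by H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR}, guards against this. It asks that, within each set from a rich collection $\C$, the individuals who receive the score $v$ have average risk close to $v$.

The natural way to learn such a score is to find a group on which it is wrong, correct it there, and repeat. It is easy to see that this process converges. The hard part is to run it on a small sample. The groups being examined are defined by the current score, which was itself fitted to the data, so the data may no longer represent them. This note gives a simple way around that difficulty.

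\subsection{Our Results}

We work in the model of \cite{HKRR}, recalled in Section~\ref{sec:prelim}. In both theorems, $\C$ is a collection of subsets of a population $\X$, every $S\in\C$ has $|S|\ge\gamma|\X|$, and membership in $S$ can be decided in time $t$. The true probabilities $p^*:\X\to[0,1]$ are arbitrary.

\begin{result}\label{res:main}
For every integer $k\ge1$, there is an algorithm that, with probability at least $1-\xi$, learns an $(\alpha,\lambda)$-multicalibrated predictor on $\C$ from
\[
O\left(\frac{k^3\log(k|\C|/\alpha\lambda\gamma\xi)}{(\alpha^3\lambda\gamma)^{1+1/k}}\right)
\]
labeled samples, in time $|\C|\cdot t\cdot\poly(k/\alpha\lambda\gamma)\cdot\log(1/\xi)$.
\end{result}

For $k=3$ the denominator is $\alpha^4\lambda^{4/3}\gamma^{4/3}$. This implies the formal version of the main theorem of \cite{HKRR} (their Theorem~3.10), which has the same numerator and the denominator $\alpha^4\lambda^{3/2}\gamma^{3/2}$. For $k=\lceil\ln(2/\alpha\lambda\gamma)\rceil$ the denominator is $\Theta(\alpha^3\lambda\gamma)$, which gives the bound in the abstract. We also recover their headline statement (their Theorem~2), together with the circuit bound that accompanies it (their Theorem~3.12).

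\begin{result}\label{res:hkrr}
With probability at least $0.99$, an $\alpha$-multicalibrated predictor on $\C$ can be learned from $O(\log|\C|/\alpha^{11/2}\gamma^{3/2})$ labeled samples in time $O(|\C|\cdot t\cdot\poly(1/\alpha,1/\gamma))$. If the sets in $\C$ have circuits of size $s$, then the predictor has a circuit of size $O((s+\log(2/\alpha))/\alpha^4\gamma)$.
\end{result}

\subsection{Related work}

\paragraph{Learning multicalibrated predictors}
The algorithm of \cite{HKRR} extends the boosting argument of \cite{TTV}. Drawing fresh data for each correction makes its analysis easy, but gives a $\gamma^{-2}$ dependence. To reach $\gamma^{-3/2}$, they implement a ``guess-and-check'' oracle with the private mechanism of \cite{HR}, and then adapt the transfer theorem of \cite{BNSSSU} to relative error. Our proof needs neither result. We follow \cite{HKRR} in the outer loop, the final rounding, and the construction of the circuit.

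Haghtalab, Jordan and Zhao \cite{HJZ} give a unified analysis of multicalibration through game dynamics. Noarov and Roth \cite{NR} obtain deterministic predictors with optimal sample complexity in terms of absolute calibration error. They combine confidence intervals for frequent individuals, an online learner constrained by these intervals, an online-to-batch conversion, and a rounding scheme. Unlike us, they need no extra unlabeled data. Their bound is at least quadratic in the inverse absolute error, so applying it directly in our setting gives $\gamma^{-2}$ at best.

\paragraph{Adaptive data analysis}
The work closest to ours is that of Gribelyuk et al.\ \cite{GLLMWYZ}, and the architecture of our algorithm appears there. They keep a chain of reweighted batches of data. When two neighbors disagree, both are adjusted, the later one by less, and a shared potential shows that adjustments become rarer along the chain. They treat a more general problem, and their proof uses private threshold tests, advanced composition, and a martingale construction of accurate reference weights for each batch. Our contribution is a version of the chain that, given unlabeled data, can be analyzed without any of these tools and gives relative error.

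In their place we use a union bound over short transcripts, an idea from \cite{DFHPRR,BH}. Huh \cite{Huh} applies this idea to a single batch when the distribution of features is known; the case $k=1$ of Theorem~\ref{res:main} is of the same kind.

\subsection{Our Techniques}

We place the predictor at the head of a chain of $k$ batches. For the analysis, we attach the true probabilities at the tail. If all neighbors agree, then the predictor is multicalibrated.

An adjustment on link $j$ of the chain raises a potential by $B^j\eps$, where $B>1$ and $\eps$ is small. The predictor can contribute only a constant to this potential, and the truth can contribute nothing positive. A batch can contribute only by overfitting, and we bound its contribution by counting the ways in which it could have been adjusted. This accounts for at most half of the rise. Once $B^k\eps$ exceeds a constant, even one adjustment on the last link is impossible. So the truth is never needed, and the algorithm can be run without it.

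The step that makes the counting work is to estimate $1+p^*$ instead of $p^*$. A batch says nothing about the individuals it misses, and multiplying their zero weights would have no effect. After the shift, every individual has positive weight, and a single exponential moment bound (Lemma~\ref{lem:moment}) holds for every reweighting, however large.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:alg} and~\ref{sec:sample} contain the main argument. Sections~\ref{sec:time} and~\ref{sec:ckt} bound the running time and the circuit size.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Predictors}
The population $\X$ has $N$ individuals, and a \emph{predictor} is a function $x:\X\to[0,1]$. We write $\E_i$ for the average over $i\in\X$. For $f:\X\to\R$ and $U\subseteq\X$, we write $f(U)=\frac1N\sum_{i\in U}f_i$. Operations on functions are pointwise. We assume that $\alpha,\lambda,\gamma\in(0,1]$, that $1/\lambda$ is an integer, that $\xi\in(0,1/2]$, and that $|\C|\ge2$.

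\paragraph{Learning model}
A \emph{labeled sample} is a pair $(i,o)$, where $i$ is uniform in $\X$ and $o$ is a Bernoulli variable with mean $p_i^*$. Samples are independent. As in \cite[Section~2]{HKRR}, the learner may also draw unlabeled individuals; these count toward its running time but not its sample complexity. Draws and arithmetic operations have unit cost.

\paragraph{Multicalibration}
Partition $[0,1]$ into $1/\lambda$ intervals of length $\lambda$, and let $\lambda(v)$ be the interval with midpoint $v$. The \emph{categories} of a predictor $x$ are the sets $S_v(x)=\{i\in S:x_i\in\lambda(v)\}$ for $S\in\C$.

\begin{definition}[\cite{HKRR}]
A predictor $x$ is \emph{$(\alpha,\lambda)$-multicalibrated} on $\C$ if every category $U=S_v(x)$ with $|U|\ge\alpha\lambda|S|$ satisfies $|x(U)-p^*(U)|\le\alpha|U|/N$.

It is \emph{$\alpha$-multicalibrated} on $\C$ if every $S\in\C$ has a subset $S'$ with $|S'|\ge(1-\alpha)|S|$ such that the same inequality holds for each level set $U=\{i\in S':x_i=v\}$, $v\in[0,1]$.
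\end{definition}

\section{Learning multicalibrated predictors}

We use the parameters
\[
\beta=\alpha\lambda\gamma,\qquad
\eta=\frac{\ln2}{\lceil9(k+1)/\alpha\rceil},\qquad
\eps=\eta^2\beta,\qquad
R=\lceil2/\eps\rceil,\qquad
B=R^{1/k}.
\]
Here $\eta\le\alpha/(12(k+1))$ is the step size and $R$ bounds the number of rounds. The algorithm draws $k$ batches of $n$ labeled samples each, where
\[
n=\lceil4B\kappa/\eps\rceil,\qquad \kappa=\ln(6kQ/\xi),\qquad Q=2(k+1)R|\C|/\lambda .
\]
Since $1/\eps=O(k^2/\alpha^3\lambda\gamma)$ and $k^{2/k}=O(1)$, the total $kn$ is as stated in Theorem~\ref{res:main}. We ignore running time until Section~\ref{sec:time}.

\subsection{A chain of estimates}\label{sec:alg}

Let $q=1+p^*$. For $1\le j\le k$, batch $j$ gives the following unbiased estimate of $q$:
\[
q^j_i=1+\frac Nn\cdot\#\{\text{occurrences of $(i,1)$ in batch $j$}\}.
\]
Put $q^0=1$. The algorithm maintains functions $h^0,\dots,h^k:\X\to\R$, which determine the \emph{weights} $w^j=q^je^{h^j}$ and the predictor $x=w^0-1$. We say that \emph{link $j$} joins $w^j$ to $w^{j+1}$. Their disagreement on a set $U$ in the direction $\sigma\in\{\pm1\}$ is
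\[
g_j(U,\sigma)=\sigma\big(w^{j+1}(U)-w^j(U)\big)-\eta\big(w^{j+1}(U)+w^j(U)\big).
\]

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 1} -- Reconciling a chain of batches
\begin{itemize}
\item Initialize $h^0=\dots=h^k=0$.
\item Repeat for at most $R$ rounds:
\begin{itemize}
\item[$\circ$] For each link $j=0,\dots,k-1$, search in a fixed order for a category $U=S_v(x)$ and a sign $\sigma$ with $g_j(U,\sigma)>\eta\beta$. For the first one found, if any, \emph{update}
\[
h^j\gets h^j+\sigma\eta\,\one_U,\qquad h^{j+1}\gets h^{j+1}-(\sigma\eta/B)\,\one_U,
\]
and project each $h^0_i$ onto $[0,\ln2]$.
\item[$\circ$] If the round had no update, exit the loop.
\end{itemize}
\item Output $x$.
\end{itemize}
}}
\end{center}

The projection keeps $x$ in $[0,1]$. We analyze the \emph{ideal run}, which is the same procedure on a chain with one more member. This member has $q^{k+1}=q$ and starts with $h^{k+1}=0$, and each round now visits the links $j=0,\dots,k$. We will see that, with high probability, link $k$ is never updated, so the ideal and actual runs coincide.

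First we check that agreement along the ideal chain implies calibration. The factor $2$ in the hypothesis leaves room for an approximate search later.

\begin{claim}\label{claim:agree}
If $g_j(U,\sigma)\le2\eta\beta$ for both signs $\sigma$ and all $0\le j\le k$, then
\begin{equation}\label{eq:goal}
|x(U)-p^*(U)|\le0.3\,\alpha\,(2|U|/N+\beta).
\end{equation}
\end{claim}
\begin{proof}
Let $c_j=w^j(U)+\beta$. The hypothesis says that $|c_{j+1}-c_j|\le\eta(c_{j+1}+c_j)$, so consecutive terms are within a factor $\frac{1+\eta}{1-\eta}\le e^{3\eta}$ of each other. Hence
\[
|c_{k+1}-c_0|\le(e^{\alpha/4}-1)\,c_0\le0.3\,\alpha\,(2|U|/N+\beta).
\]
In the ideal run we adopt the convention that $w^{k+1}=q$ is left unchanged by updates: an update on link $k$ changes $h^{k+1}$, which serves only as a record, but the last weight is always the truth. Thus $c_{k+1}-c_0=p^*(U)-x(U)$.
\end{proof}

To be explicit, then, the ideal run has $w^j=q^je^{h^j}$ for $0\le j\le k$ and $w^{k+1}=q$ at all times. We measure its progress by the potential
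\[
\Phi=\sum_{j=0}^{k}B^j\,\Phi_j(h^j),\qquad\text{where}\qquad
\Phi_j(h)=\E_i\big[q_ih_i-q^j_i(e^{h_i}-1)\big].
\]
Initially $\Phi=0$. As is usual with multiplicative weights, $\Phi_j(h^j)$ is the amount by which $w^j$ has approached $q$ in unnormalized relative entropy.

\begin{lemma}\label{lem:progress}
An update on link $j$, where $0\le j\le k$, increases $\Phi$ by at least $B^j\eps$.
\end{lemma}
\begin{proof}
Let $a=w^j(U)$ and $b=w^{j+1}(U)$ before the update. We use $e^z-1\le z+z^2$ for $|z|\le1$. The change in $\Phi_j(h^j)$ is
\[
\sigma\eta\,q(U)-a(e^{\sigma\eta}-1)\ \ge\ \sigma\eta\,(q(U)-a)-\eta^2a.
\]
If $j<k$, then in the same way $B\Phi_{j+1}(h^{j+1})$ changes by at least $\sigma\eta\,(b-q(U))-\eta^2b$. If $j=k$, there is no such term, but this last expression is nonpositive because $b=q(U)$. In both cases we may add the two bounds. The unknown $q(U)$ cancels, and $\Phi$ increases by at least $B^j\eta\,g_j(U,\sigma)\ge B^j\eps$.

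The projection cannot decrease $\Phi_0$, since $z\mapsto q_iz-e^z$ is concave and has its maximum at $\ln q_i\in[0,\ln2]$.
\end{proof}

\subsection{Bounding the overfitting of a batch}\label{sec:sample}

A reweighting chosen in advance is unlikely to bring a batch much closer to the truth.

\begin{lemma}\label{lem:moment}
For $1\le j\le k$ and any fixed $h:\X\to\R$, we have $\E\big[e^{n\Phi_j(h)}\big]\le1$, where the expectation is over batch $j$.
\end{lemma}
\begin{proof}
Let $y=e^h-1$, and let $(i_1,o_1),\dots,(i_n,o_n)$ be the batch. Then
\[
n\Phi_j(h)=n\E_i\big[(1+p_i^*)h_i-y_i\big]-\sum_{m=1}^no_my_{i_m}.
\]
A single sample satisfies $\E[e^{-oy_i}]=1+\E_i[p_i^*(e^{-y_i}-1)]\le\exp\big(\E_i[p_i^*(e^{-y_i}-1)]\big)$. By independence, it suffices to show that for all $p\in[0,1]$ and $y>-1$,
\[
(1+p)\ln(1+y)-y+p\,(e^{-y}-1)\le0 .
\]
The left side is affine in $p$, and the case $p=0$ is $\ln(1+y)\le y$. For $p=1$, the left side vanishes at $y=0$, and its derivative has the sign of $1-y-(1+y)e^{-y}$. This is nonnegative for $y\le0$, where $(1+y)e^{-y}\le1\le1-y$. It is nonpositive for $y\ge0$, where $(1+y)e^{-y}\ge e^{-y}\ge1-y$. So the maximum is at $y=0$.
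\end{proof}

The function $h^j$ is not chosen in advance, but it has a short description. Let $T_j$ be the number of updates on link $j$ in the ideal run.

\begin{lemma}\label{lem:count}
With probability at least $1-\xi/3$, the ideal run ends with
\[
\Phi_j(h^j)\le(T_{j-1}+T_j)\,\kappa/n\qquad\text{for all }1\le j\le k.
\]
\end{lemma}
\begin{proof}
Fix $j$ and all batches other than the $j$th. The \emph{record} of an update consists of its round, its link, and the triple $(S,v,\sigma)$. There are $Q$ possible records. Let $F$ be the set of records of the updates on links $j-1$ and $j$, so that $|F|=T_{j-1}+T_j$.

Batch $j$ is read only by the searches on these two links. Given $F$, we can therefore replay the run without batch $j$: on these links we make exactly the updates listed in $F$, and on the other links we search as usual. So the final $h^j$ is a function $h_F$ determined by $F$ alone.

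If $F$ is empty, then $h_F=0$ and $\Phi_j(h_F)=0$. For each $m\ge1$ there are at most $Q^m$ possible sets $F$ of size $m$. For each of them, Lemma~\ref{lem:moment} and Markov's inequality give $\Pr[n\Phi_j(h_F)>m\kappa]\le e^{-m\kappa}$. The bound for $j$ thus fails with probability at most $\sum_{m\ge1}(\xi/6k)^m\le\xi/3k$.
\end{proof}

\begin{theorem}\label{thm:core}
With probability at least $1-\xi/3$, the output $x$ of Algorithm~1 satisfies \eqref{eq:goal} on every category $U$ of $x$. This holds regardless of the sizes of the sets in $\C$.
\end{theorem}
\begin{proof}
Consider the end of the ideal run, and assume the event of Lemma~\ref{lem:count}. Let $T=\sum_{j=0}^kB^jT_j$. Since $e^z-1\ge z$, we have $\Phi_0(h^0)\le\E_i[p_i^*h^0_i]\le\ln2$. Combining this with Lemmas~\ref{lem:progress} and~\ref{lem:count},
\[
\eps T\ \le\ \Phi\ \le\ \ln2+\frac\kappa n\sum_{j=1}^kB^j(T_{j-1}+T_j)\ \le\ \ln2+\frac{2B\kappa}{n}\,T\ \le\ \ln2+\frac{\eps T}2 .
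\]
Hence $T<2/\eps\le R=B^k$. It follows that $T_k=0$, so the ideal and actual runs coincide. It also follows that there are fewer than $R$ updates in all, so the last round has none. In that round, every category satisfies the hypothesis of Claim~\ref{claim:agree}.
\end{proof}

A category with $|U|\ge\alpha\lambda|S|$ has $|U|/N\ge\beta$, so \eqref{eq:goal} implies $(\alpha,\lambda)$-multicalibration. This proves the sample bound of Theorem~\ref{res:main}.

\subsection{Runtime analysis}\label{sec:time}

As written, Algorithm~1 sums over the whole population. To make it efficient, we run it on a random pool of individuals, most of them unlabeled. In this section, $\poly$ stands for $\poly(k/\alpha\lambda\gamma)$.

\paragraph{Working with a pool}
Imagine $M$ independent labeled samples $(i_m,o_m)$. Regard the indices $m$ as a new population, in which $m$ has true probability $o_m$ and belongs to $S$ when $i_m$ does. On this population, Algorithm~1 needs the labels of only $kn$ independent uniform indices. We choose these indices first, draw labeled samples for them, and draw unlabeled individuals for the others.

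The list of updates on link $0$ defines $x$ on all of $\X$, and there are at most $Q^R$ possible lists. So there are at most $Q^{R+1}$ possible functions
\[
f(i,o)=\one[i\in S_v(x)]\cdot\big(\sigma(x_i-o)-0.6\,\alpha\big),
\]
all with values in $[-2,1]$. Take $M=O\big((R\log Q+\log(1/\xi))/(\alpha\beta)^2\big)=\poly\cdot\log(|\C|/\xi)$. By Hoeffding's inequality, with probability at least $1-\xi/3$, each of these functions has expectation within $0.1\,\alpha\beta$ of its average on the pool. For the output $x$, Theorem~\ref{thm:core} bounds the pool averages by $0.3\,\alpha\beta$. Hence every category $U\subseteq\X$ with $|U|\ge\beta N$ satisfies
\[
|x(U)-p^*(U)|\le0.6\,\alpha|U|/N+0.4\,\alpha\beta\le\alpha|U|/N.
\]
With exhaustive search, the running time is $|\C|\cdot t\cdot\poly\cdot\log(|\C|/\xi)$. This is Theorem~\ref{res:main}, apart from a factor $\log|\C|$ in the time.

\paragraph{Removing the last logarithm}
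That factor comes from evaluating every set on the whole pool, and a standard selection routine avoids it. Given draws from $K$ distributions on $[0,1]$, \emph{median elimination} \cite{EMM} finds one whose mean is within $\delta$ of the largest, with probability at least $1-\zeta$, in $O(K\log(2/\zeta)/\delta^2)$ draws and operations.

To search link $j$, let $W$ be the pool average of $w^j+w^{j+1}$, and draw $m$ with probability proportional to $w^j_m+w^{j+1}_m$. With an alias table, built in time $O(M)$, each draw takes constant time. Then
\[
W\cdot\one[m\in U]\cdot\left(\sigma\,\frac{w^{j+1}_m-w^j_m}{w^{j+1}_m+w^j_m}-\eta\right)
\]
has mean $g_j(U,\sigma)$ and absolute value at most $2W$. To bound $W$, consider the pool average of $\sum_{j=0}^kB^jw^j$, which is initially at most $2(k+1)R$. An update leaves $\sum_{j=0}^kB^jh^j$ unchanged and increases $\Phi$, so it decreases this average. The projection adds at most $1$ per round. Thus $W\le(2k+3)R$.

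In time $|\C|\cdot t\cdot\poly\cdot\log(1/\xi)$, we can therefore find a triple $(S,v,\sigma)$ that maximizes $g_j$ to within $\eta\beta$, except with probability $\xi/3kR$. We test only this triple exactly, which takes time $O(Mt)$ and so fits in the same bound. We update if its value exceeds $\eta\beta$.

Fix the coins of each search in advance, and keep the search on link $k$ of the ideal run exhaustive. Then Lemmas~\ref{lem:progress} and~\ref{lem:count} hold with the same proofs. If none of the at most $kR$ searches fails, a round with no update has $g_j\le2\eta\beta$ throughout, which is all that Claim~\ref{claim:agree} needs. The three failure probabilities sum to at most $\xi$, and Theorem~\ref{res:main} follows. \qed

\subsection{The circuit complexity of the learned predictor}\label{sec:ckt}

\begin{proof}[Proof of Theorem~\ref{res:hkrr}]
Let $\lambda$ be the power of two in $(\alpha/2,\alpha]$. Apply Theorem~\ref{res:main} with $k=3$, $\xi=0.01$ and accuracy $\alpha/2$. Since $\log(2/\alpha\gamma)=O((\alpha\gamma)^{-1/6})$, the number of labeled samples is
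\[
O\left(\frac{\log(|\C|/\alpha\gamma)}{\alpha^{16/3}\gamma^{4/3}}\right)
=O\left(\frac{\log|\C|}{\alpha^{11/2}\gamma^{3/2}}\right).
\]
Round each $x_i$ to the midpoint of its interval. For $S\in\C$, let $S'$ be the union of its categories of size at least $\alpha\lambda|S|/2$. This omits at most $\alpha|S|/2$ individuals. The level sets of the rounded predictor in $S'$ are exactly these categories, and on each the average error is at most $\alpha/2+\lambda/2\le\alpha$ in absolute value. So the rounded predictor is $\alpha$-multicalibrated.

To evaluate it on an individual $i$, we need only track $h^0_i/\eta$. By the choice of $\eta$, this is an integer between $0$ and $O(1/\alpha)$, so it has $b=O(\log(2/\alpha))$ bits. Each update on link $0$ tests whether $i\in S$ and whether this integer lies in a fixed interval. If so, it adds $\pm1$, stopping at the ends of the range. This takes $O(s+b)$ gates, and there are at most $R=O(1/\alpha^4\gamma)$ such updates. A table with $O(b/\alpha)$ gates converts the final integer to the prediction.
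\end{proof}

\end{document}
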